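\documentclass[a4paper]{amsart}

\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\renewcommand{\P}{\mathbb P}
\renewcommand{\d}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\Av}{\operatorname{Av}}

\begin{document}

\title[Direct approximation in neural tree spaces]{On the direct approximation theorem for neural tree spaces\\
\footnotesize{A short proof with a depth-independent constant}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of E and Wojtowytsch that functions in the neural tree space $\W^L$ are approximated at a dimension-independent rate by finite ReLU networks with $L$ hidden layers and no larger path-norm. Instead of following the error through the layers, we add a quadratic penalty to it. One bias--variance computation shows that the penalized error does not increase from one layer to the next. For the same architecture, this improves the error bound on the unit ball from $L(2+R)/\sqrt m$ to $\max\{1,R\}/\sqrt m$, where $m$ is the branching number of the tree and $R$ bounds the data.
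\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

An infinitely wide network with one hidden layer is an expectation over neurons. Replacing the expectation by an average of $m$ samples produces a finite network with error of order $m^{-1/2}$ in any dimension. This argument goes back to Maurey \cite{Pis81}. It was applied to neural networks by Barron \cite{Bar93} and underlies the theory of Barron spaces \cite{EMW22}.

For networks with $L$ hidden layers, E and Wojtowytsch \cite{EW20} introduced the neural tree spaces $\W^L$ and characterized them by a direct and an inverse approximation theorem. The inverse theorem is a compactness statement. The main quantitative result is the direct theorem \cite[Theorem 3.6]{EW20}, which is the subject of this article. It is proved there by applying Maurey's lemma in each layer and adding the $L$ errors. We show the following.

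\begin{enumerate}
\item The least value of the penalized error
\[
(m-1)\,\|f-F\|_{L^2}^2+\|F\|_{L^2}^2
\]
over the available approximants $F$ is increased neither by the activation function nor by averaging over $m$ neurons. This single fact replaces both Maurey's lemma and the estimate for the propagation of errors.
\item As a result, the direct approximation theorem holds with the original widths and path-norm bound, and with a constant which does not depend on $L$ (Theorem \ref{theorem direct}).
\end{enumerate}

The spaces and the tree architecture are those of \cite{EW20}, and the use of independent samples is Maurey's. To our knowledge, the penalty and the depth-independent constant are new. Related arguments are discussed in Remark \ref{remark literature}. The results of \cite{EW20} on Rademacher complexity and gradient flows are separate from the approximation theorems and are not treated here.

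In Section \ref{section spaces}, we recall the definitions. The new proof occupies Section \ref{section direct} and relies on nothing but Section \ref{section spaces}. So that the characterization of $\W^L$ is proved in full, we also include the inverse theorem in Section \ref{section inverse}. Section \ref{section conclusion} lists some questions.

\subsection{Conventions and notation}
Throughout, $K\subseteq\R^d$ is compact and non-empty, $|x|$ is the $\ell^\infty$-norm of $x\in\R^d$, and $C^0(K)$ carries the supremum norm. We write $x_1,\dots,x_d$ for the coordinate functions, set $x_{d+1}\equiv1$, and abbreviate $w^Tx=\sum_{j=1}^{d+1}w_jx_j$. The activation $\sigma(z)=\max\{z,0\}$ satisfies
\begin{equation}\label{eq sigma}
|\sigma(s)-\sigma(t)|\leq|s-t|,\qquad|\sigma(t)|\leq|t|.
\end{equation}
A finite signed measure $\mu$ has Jordan decomposition $\mu^+-\mu^-$ and total variation $\|\mu\|$. A {\em random function} is a bounded Borel random variable with values in $C^0(K)$. Its expectation is taken pointwise in $x$.

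\section{Neural tree spaces}\label{section spaces}

\subsection{Finite networks}
A network with $L$ hidden layers of widths $m_1,\dots,m_L$ is a function
\begin{equation}\label{eq network}
f(x)=\sum_{i_L=1}^{m_L}a^L_{i_L}\,\sigma\Bigg(\sum_{i_{L-1}=1}^{m_{L-1}}a^{L-1}_{i_Li_{L-1}}\,\sigma\Bigg(\cdots\sum_{i_1=1}^{m_1}a^1_{i_2i_1}\,\sigma\Bigg(\sum_{i_0=1}^{d+1}a^0_{i_1i_0}x_{i_0}\Bigg)\cdots\Bigg)\Bigg).
\end{equation}
The {\em path-norm proxy} of its weights is $\sum_{i_L,\dots,i_0}\big|a^L_{i_L}a^{L-1}_{i_Li_{L-1}}\cdots a^0_{i_1i_0}\big|$.

\subsection{Definition of the spaces}
The spaces $\W^L=\W^L(K)$ and their unit balls $B^L=\{f:\|f\|_{\W^L}\leq1\}\subseteq C^0(K)$ are defined recursively.

\begin{enumerate}
\item $\W^0$ consists of the functions $f(x)=w^Tx$ on $K$, and $\|f\|_{\W^0}$ is the least value of $\|w\|_{\ell^1}$ in such a representation.
\item For $L\geq1$, the space $\W^L$ consists of the functions
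\[
f_\mu(x)=\int_{B^{L-1}}\sigma(g(x))\,\mu(\d g),\qquad x\in K,
\]
where $\mu$ is a finite signed Borel measure on $B^{L-1}$, and $\|f\|_{\W^L}=\inf\{\|\mu\|:f=f_\mu\}$.
\end{enumerate}

By \eqref{eq sigma} and induction, every $f\in B^L$ satisfies
\begin{equation}\label{eq bounds}
|f(x)|\leq\max\{1,|x|\},\qquad|f(x)-f(y)|\leq|x-y|\qquad\forall\ x,y\in K.
\end{equation}
In particular, the integrals exist and $\|\cdot\|_{\W^L}$ is a norm.

\section{Approximation by finite networks}

\subsection{Inverse Approximation}\label{section inverse}
The results of this subsection are \cite[Theorems 3.2, 3.3 and Corollary 3.4]{EW20} together with the completeness of $\W^L$. The proofs are condensed from that article, except that we deduce completeness from compactness. None of this is used in the proof of Theorem \ref{theorem direct}.

We need the following standard consequence of the Riesz and Banach--Alaoglu theorems. If $\mu_n$ are finite signed Borel measures on a compact metric space with $\limsup_n\|\mu_n\|\leq C$, then there are a subsequence and a signed measure $\mu$ with $\|\mu\|\leq C$ such that $\int\phi\,\d\mu_n\to\int\phi\,\d\mu$ along the subsequence for every continuous $\phi$.

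\begin{theorem}[Compactness]\label{theorem compactness}
If $C=\liminf_n\|f_n\|_{\W^L}<\infty$, then a subsequence of $f_n$ converges in the H\"older spaces $C^{0,\alpha}(K)$, $0<\alpha<1$, to a function $f$ with $\|f\|_{\W^L}\leq C$. Moreover, $\W^L$ is a Banach space.
\end{theorem}

\begin{proof}
The case $L=0$ is finite-dimensional. Suppose that the theorem holds for $L-1$, so that $B^{L-1}$ is compact in $C^0(K)$. After passing to a subsequence, we may write $f_n=f_{\mu_n}$ with $\|\mu_n\|\to C$ and assume that $\mu_n$ converges to $\mu$ as above. The test functions $\phi(g)=\sigma(g(x))$ show that $f_n\to f_\mu$ pointwise. The Lipschitz constants are bounded by \eqref{eq bounds}, so the convergence is uniform. It holds in $C^{0,\alpha}$ because the H\"older seminorms satisfy $[u]_{\alpha}\leq(2\|u\|_{C^0})^{1-\alpha}[u]_{1}^\alpha$.

A Cauchy sequence $f_n$ in $\W^L$ has a uniform limit $f$ by \eqref{eq bounds}. The first part gives $\|f-f_n\|_{\W^L}\leq\liminf_k\|f_k-f_n\|_{\W^L}$, which tends to zero.
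\end{proof}

\begin{corollary}[Inverse Approximation Theorem]\label{corollary inverse}
The $\W^L$-norm of a network \eqref{eq network} is at most its path-norm proxy. Let $\P$ be a probability measure on $K$, and let $f_n$ be networks with $L$ hidden layers and path-norm proxies $p_n$. If $f_n\to f$ in $L^1(\P)$ and $C=\liminf_np_n<\infty$, then $f$ agrees $\P$-almost everywhere with a function of $\W^L$-norm at most $C$.
\end{corollary}

\begin{proof}
If $c=\|g\|_{\W^{\ell-1}}>0$, the measure $c\,\delta_{g/c}$ represents $\sigma(g)$. Hence
\[
\Big\|\sum_ia_i\,\sigma(g_i)\Big\|_{\W^\ell}\leq\sum_i|a_i|\,\|g_i\|_{\W^{\ell-1}},
\]
and iterating this gives the first claim. The second then follows from Theorem \ref{theorem compactness}.
\end{proof}

\subsection{Direct Approximation}\label{section direct}
Fix a probability measure $\P$ on $K$ and an integer $m\geq1$, and write $\|\cdot\|_2$ for the norm of $L^2(\P)$. For a finite non-empty set $A\subseteq C^0(K)$, define
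\[
J(f,A)=\min_{F\in A}\Big[(m-1)\,\|f-F\|_2^2+\|F\|_2^2\Big],\qquad
\Av(A)=\bigg\{\frac1m\sum_{i=1}^mF_i\ :\ F_1,\dots,F_m\in A\bigg\}.
\]

\begin{lemma}\label{lemma sampling}
Every random function $h$ satisfies $J\big(\E h,\Av(A)\big)\leq\E\,J(h,A)$.
\end{lemma}

\begin{proof}
Enumerate $A$ and let $V$ be the first element which attains the minimum in $J(h,A)$. It is measurable since $A$ is finite. Let $F\in\Av(A)$ be the average of $m$ independent copies of $V$. For fixed $u\in C^0(K)$, the bias--variance decomposition reads
\[
\E\|u-F\|_2^2=\|u-\E V\|_2^2+\frac1m\Big(\E\|V\|_2^2-\|\E V\|_2^2\Big).
\]
We use it $m-1$ times with $u=\E h$ and once with $u=0$. Adding up, we get
\begin{align*}
\E\Big[(m-1)\,\|\E h-F\|_2^2+\|F\|_2^2\Big]&=(m-1)\,\|\E(h-V)\|_2^2+\E\|V\|_2^2\\
&\leq\E\Big[(m-1)\,\|h-V\|_2^2+\|V\|_2^2\Big]=\E\,J(h,A)
\end{align*}
by Jensen's inequality. The left hand side is at least $J(\E h,\Av(A))$.
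\end{proof}

\begin{theorem}[Direct Approximation Theorem]\label{theorem direct}
Suppose that $|x|\leq R$ on $\spt\P$ and set $\rho=\max\{1,R\}$. For all $L,m\geq1$ and $f\in\W^L$, there is a network $f_m$ of the form \eqref{eq network} with widths $m_L=m,\ m_{L-1}=m^2,\ \dots,\ m_1=m^L$ such that
\begin{enumerate}
\item the error satisfies
\begin{equation}\label{eq rate}
\|f-f_m\|_{L^2(\P)}\leq\frac{\rho\,\|f\|_{\W^L}}{\sqrt m},
\end{equation}
\item the path-norm proxy of $f_m$ is at most $\|f\|_{\W^L}$.
\end{enumerate}
\end{theorem}

\begin{remark}
This is \cite[Theorem 3.6]{EW20} with the smaller constant $\rho$ in place of $L(2+R)$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{theorem direct}]
If $f=0$ or $m=1$, the zero network suffices by \eqref{eq bounds}. Let $m\geq2$. Since the outermost weights can be rescaled, it is enough to find, for each $f\in B^L$, a network with error at most $\rho/\sqrt m$ and path-norm proxy at most $1$. Define the finite sets
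\[
A^0=\Big\{\pm\tfrac{m-1}m\,x_j:1\leq j\leq d+1\Big\},\qquad T^\ell=\Av(A^\ell),\qquad A^{\ell+1}=\big\{\pm\sigma(F):F\in T^\ell\big\}.
\]

{\bf Error bound.} We show by induction on $\ell$ that
\begin{equation}\label{eq invariant}
J(f,T^\ell)\leq\tfrac{m-1}m\,\rho^2\qquad\forall\ f\in B^\ell.
\end{equation}
By Lemma \ref{lemma sampling}, it suffices to write $f=\E h$ where every value of $h$ satisfies $J(h,A^\ell)\leq\frac{m-1}m\rho^2$.

For $\ell=0$, the function $f$ is a convex combination of the functions $h=\pm x_j$. The choice $F=\frac{m-1}mh$ gives
\[
J(h,A^0)\leq\frac{(m-1)+(m-1)^2}{m^2}\,\|h\|_2^2\leq\frac{m-1}m\,\rho^2.
\]

For $\ell\geq1$, we may assume that $\|f\|_{\W^\ell}<1$, since $t\mapsto J(tf,T^\ell)$ is continuous. Then $f=f_\mu$ with $\|\mu\|\leq1$. Thus $f=\E[\eps\,\sigma(g)]$, where the pair $(\eps,g)\in\{\pm1\}\times B^{\ell-1}$ has the law $\delta_1\otimes\mu^++\delta_{-1}\otimes\mu^-+(1-\|\mu\|)\,\delta_{(1,0)}$. By \eqref{eq sigma}, neither term in $J$ increases when $g$ and $F$ are replaced by $\eps\sigma(g)$ and $\eps\sigma(F)$. Therefore
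\[
J\big(\eps\,\sigma(g),A^\ell\big)\leq J(g,T^{\ell-1})\leq\tfrac{m-1}m\,\rho^2.
\]
This proves \eqref{eq invariant}. Now let $f_m\in T^L$ attain the minimum in $J(f,T^L)$. Dropping the term $\|f_m\|_2^2$ and dividing by $m-1$, we obtain $\|f-f_m\|_2^2\leq\rho^2/m$.

{\bf Architecture.} By the definition of $T^L$,
\[
f_m(x)=\sum_{k_L=1}^m\frac{\eps_{k_L}}m\,\sigma\Bigg(\sum_{k_{L-1}=1}^m\frac{\eps_{k_Lk_{L-1}}}m\,\sigma\Bigg(\cdots\sum_{k_1=1}^m\frac{\eps_{k_L\dots k_1}}m\,\sigma\big(w_{k_L\dots k_1}^Tx\big)\cdots\Bigg)\Bigg)
\]
with signs $\eps_{k_L\dots k_\ell}$ and $\|w_{k_L\dots k_1}\|_{\ell^1}\leq1$. Label the neurons of layer $\ell$ by the $m^{L-\ell+1}$ words $k_L\dots k_\ell$, and give weight zero to all connections which do not appear in the formula. This is a network \eqref{eq network} of the required widths. Its path-norm proxy is $m^{-L}\sum_{k_L,\dots,k_1}\|w_{k_L\dots k_1}\|_{\ell^1}\leq1$.
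\end{proof}

Together, the direct and inverse theorems describe the unit ball. The following statement contains \cite[Corollary 3.9]{EW20}.

\begin{corollary}
Let $L\geq1$. A function belongs to $B^L$ if and only if it is a uniform limit on $K$ of networks with $L$ hidden layers and path-norm proxy at most $1$. The networks can be chosen to converge in $C^{0,\alpha}(K)$ for all $\alpha<1$.
\end{corollary}

\begin{proof}
Choose $\P$ with support $K$, for instance with atoms on a countable dense subset. Continuous functions which agree $\P$-almost everywhere are then equal, so limits of such networks lie in $B^L$ by Corollary \ref{corollary inverse}. Conversely, let $f\in B^L$ and take $f_m$ from Theorem \ref{theorem direct}. By Theorem \ref{theorem compactness}, every subsequence of $f_m$ has a further subsequence which converges in $C^{0,\alpha}(K)$. By \eqref{eq rate}, the limit is $f$.
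\end{proof}

\begin{remark}
The proof in \cite{EW20} has three analytic steps. It identifies $B^L$ with the closed convex hull of $\pm\sigma(B^{L-1})$, quotes Maurey's lemma for closed convex hulls \cite[Lemma 1]{Bar93}, and estimates the additional error caused by approximating the selected neurons.

Here no closure is taken, and Lemma \ref{lemma sampling} takes the place of the other two steps. Its proof costs one variance computation, as does the proof of Maurey's lemma. The difference is that it has the same quantity on both sides, so it can be iterated as it stands. This is what dictates the weights in $J$. Averaging divides the variance by $m$, and $J$ counts the variance $(m-1)+1$ times.
\end{remark}

\begin{remark}
The proof of Theorem \ref{theorem direct} uses no property of $\sigma$ other than \eqref{eq sigma}. It therefore applies to the spaces defined in the same way from any $1$-Lipschitz activation with $\sigma(0)=0$. For $m\geq2$, it also shows that the approximants of functions in $B^L$ can be taken from one finite set $T^L$, which depends on neither $f$ nor $\P$.
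\end{remark}

\begin{remark}\label{remark literature}
Several other sampling arguments for deep networks are known. Barron and Klusowski \cite{BK18} sample entire paths. They obtain sparser networks, with an error bound proportional to the depth and to a factor which measures the effective width of the original network. Chen \cite{Che24} samples layer by layer in a different function space and obtains equal widths, with an error bound linear in the depth. Maiale \cite[Lemma 4.1]{Mai26} treats two hidden layers in the uniform norm by adding the errors of the two layers. A description of $\W^L$ by iterated convex hulls, which extends to other activations, is developed by Nakhleh and Nowak \cite{NN26}.

Reducing the dependence on depth by changing the quantity which is carried through the layers is a familiar strategy for Rademacher complexities, where exponential moments are used \cite{GRS18,BK19}. Closer in spirit to our penalty is the preprint \cite{Pre26} on sample complexity under Frobenius and operator norm constraints. There, sampling variances are charged to losses of squared norm which telescope over the layers.
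\end{remark}

\section{Conclusion}\label{section conclusion}

Once the error is penalized by the size of the approximant, the Monte-Carlo argument for one layer applies to any number of layers with no loss in the constant. Our argument leaves two questions unanswered.

\begin{enumerate}
\item The error in \eqref{eq rate} does not depend on $L$, but the network still has about $m^L$ neurons. The curse of depth described in \cite[Remark 3.7]{EW20} therefore persists. Can the same error and path-norm bound be achieved with substantially fewer neurons?
\item Lemma \ref{lemma sampling} relies on the Hilbert structure of $L^2(\P)$. Does the rate $m^{-1/2}$ hold in the uniform norm with a constant which may depend on $d$ and $K$, but not on $L$?
\end{enumerate}

\end{document}
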